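\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\ORD}{\mathrm{ORDERED}}
\newcommand{\SORT}{\mathrm{SORTED}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{How Many Transformer Heads Does It Take to Check Order?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a 1-layer transformer with an output MLP needs exactly $\lfloor q/2\rfloor+1$ heads to check that a word over $q$ letters is sorted, and exactly $\lceil m/2\rceil+1$ heads to check that a sequence of bits satisfies $x_i\le x_{i+m}$ for all $i$. The case $q=2$, $m=1$ is a theorem of van Doornmalen et al. Our lower bounds allow arbitrary input embeddings, while our constructions use additive ones. This answers a question of those authors, and it shows that regular languages already separate $k$ heads from $k-1$ heads for every $k\ge 2$.
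\end{abstract}

\section{Introduction}

Several recent papers ask what a 1-layer transformer gains from one more attention head. For attention-only transformers, Tesfaye et al.~\cite{tesfaye} separated two heads from one, and Rajaraman et al.~\cite{rajaraman} separated $k$ heads from $k-1$. Hsu and Xu~\cite{hsuxu} proved a trade-off between the number of heads and the degree of a polynomial read-out, and Yu et al.~\cite{yu} obtained separations for the approximation of real-valued functions under norm bounds.

We consider exact computation, on all input lengths, by transformers that have an output MLP and unrestricted real weights. In this model, van Doornmalen et al.~\cite{order} proved that the language $0^*1^*$ of ordered binary strings needs exactly two heads. They also describe a separation between $k$ and $k-1$ heads for every $k\ge2$, obtained in another work that we know only from their account. Its language compares the number of 1s in one half of the input with the $k$-th power of that number in the other half. This language is not regular, and the transformer for it has a non-additive input embedding, that is, one which is not a token embedding plus a positional encoding. It is asked in~\cite{order} whether, for $k\ge 3$, a separation can be obtained with an additive embedding, preferably with a lower bound against all embeddings.

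We answer this positively, by finding the exact number of heads for two generalizations of $0^*1^*$. Sorted words over $q$ letters need $\lfloor q/2\rfloor+1$ heads. Binary strings that are \emph{$m$-ordered}, meaning that $x_i\le x_{i+m}$ for all $i$, need $\lceil m/2\rceil+1$ heads (the term comes from the analysis of Shellsort~\cite{knuth}). Both languages are regular, and are even defined by finitely many forbidden substrings.

\medskip

Each of the two problems asks whether $m$ binary strings are all ordered, with $m=q-1$ in the first one. Running the construction of~\cite{order} on each string would take $2m$ heads. We use soft attention instead, so that a head computes a difference of two squares and thereby checks \emph{two} strings at once. One more head is shared by all pairs.

The lower bound starts, as in~\cite{parity,order}, by writing head values as ratios of affine functions of the input. It uses the same non-ordered strings $0^+1^+0^+1^+$ as~\cite{order}. The convexity argument of that paper needs a single softmax denominator, and the main difficulty is to handle $H$ of them. The inequalities that the MLP checks become linear again when the $H-1$ ratios between the denominators are fixed. We show that among $2H-1$ strings there is one whose effect on these ratios can be cancelled by either of two disjoint groups of $H-1$ other strings. Using both groups, we destroy the order in this string while keeping the ratios fixed. The cancellation has to be exact, so we perform it in a real closed field, with the help of two theorems from model theory~\cite{kou,simon}.

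\medskip

Our model is the one of~\cite{order}. The lower bounds make no assumption on the input embedding or on the precision. The construction for $m$-ordered strings has an additive embedding whose positional encoding is length-independent and grows linearly. The construction for sorted words is additive too, but its positional encoding depends on the input length.

\section{Preliminaries}

\paragraph{Basic Notation.}
We write $[m]=\{1,\ldots,m\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. A binary string is \emph{ordered} if it is non-decreasing. For $m\ge1$ and $q\ge 2$, the families $\ORD^m=\{\ORD^m_n\}_{n\ge1}$ and $\SORT^q=\{\SORT^q_n\}_{n\ge1}$ are given by
\begin{align*}
\ORD^m_n(x)&=\mathbf 1[\,x_i\le x_{i+m}\text{ for all }1\le i\le n-m\,], && x\in\{0,1\}^n,\\
\SORT^q_n(x)&=\mathbf 1[\,x_1\le x_2\le\ldots\le x_n\,], && x\in\{0,\ldots,q-1\}^n.
\end{align*}
Thus $\ORD^1=\SORT^2$ is the family studied in~\cite{order}.

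\paragraph{Attention Layers.}
An attention layer of dimension $d$ with $H$ heads consists of matrices $Q^{(k)},K^{(k)},V^{(k)}\in\mathbb R^{d\times d}$ for $k\in[H]$, matrices $W_O\in\mathbb R^{d\times dH}$ and $W_1,W_2\in\mathbb R^{d\times d}$, and vectors $b_1,b_2\in\mathbb R^d$. We need only its output $\beta_n$ in the last position. Given $\alpha_1,\ldots,\alpha_n\in\mathbb R^d$, the \emph{logits} and the \emph{head values} are
\[
L^{(k)}_{in}=\frac{\langle K^{(k)}\alpha_i,Q^{(k)}\alpha_n\rangle}{\sqrt d},
\qquad
h^{(k)}_n=\frac{\sum_{i=1}^n\exp\{L^{(k)}_{in}\}\,V^{(k)}\alpha_i}{\sum_{i=1}^n\exp\{L^{(k)}_{in}\}}.
\]
Applying $W_O$ to the concatenation of $h_n^{(1)},\ldots,h_n^{(H)}$ gives a vector $h_n\in\mathbb R^d$, and the output MLP returns
\[
\beta_n=W_2\cdot\ReLU\bigl(W_1(h_n+\alpha_n)+b_1\bigr)+b_2,
\]
where $\ReLU(z)=\max\{0,z\}$ acts on each coordinate.

\paragraph{Transformers.}
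Let $\mathcal V$ be a finite set of tokens that contains a symbol $\bot$. A 1-layer $H$-head \emph{transformer} consists of an $H$-head attention layer, an input embedding $\mathrm E\colon\mathcal V\times\mathbb N^2\to\mathbb R^d$, and a matrix $W\in\mathbb R^{|\mathcal V|\times d}$. On $x\in\mathcal V^n$, it runs the layer on $\alpha_i=\mathrm E(x_i,i,n)$ and outputs the token with the largest coordinate in $W\beta_n$, or $\bot$ in case of a tie. It \emph{computes} a family $f_n\colon\Sigma^n\to\{0,1\}$, where $\{0,1\}\subseteq\Sigma\subseteq\mathcal V$, if it outputs $f_n(x)$ for all $n$ and all $x\in\Sigma^n$.

The embedding is \emph{additive} if $\mathrm E(x,i,n)=\mathrm{TE}(x)+\mathrm{PE}(i,n)$. The positional encoding $\mathrm{PE}$ is \emph{length-independent} if it depends only on $i$.

\section{Main Result}

\begin{theorem}
\label{thm_main}
For $m\ge1$ and $q\ge 2$, the minimal number of heads of a 1-layer transformer is
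\[
\lceil m/2\rceil+1\quad\text{for }\ORD^m,\qquad\qquad \lfloor q/2\rfloor+1\quad\text{for }\SORT^q.
\]
The lower bounds hold for arbitrary input embeddings, and the upper bounds are attained with additive ones. For $\ORD^m$, the positional encoding can be taken length-independent, with entries of size $O(i)$ in position $i$.
\end{theorem}

In particular, for every $k\ge2$, the family $\ORD^{2k-3}$ is computable with $k$ heads and an additive length-independent embedding, and no embedding makes it computable with $k-1$ heads.

\begin{proof}
The constructions are in Subsection~\ref{subsec_upper}. Here we derive the lower bounds. Since $\lfloor q/2\rfloor=\lceil (q-1)/2\rceil$, we can treat both families together by setting $q=m+1$.

We first describe the geometric object that a transformer provides. Fix $C,H\ge1$. A \emph{point} is a matrix $v=(v_{p,k})$ with $p\in\{0,\ldots,C\}$ and $k\in[H]$, over $\mathbb R$ or another ordered field. It is \emph{admissible} if $v_{0,k}>0$ for all $k$. The \emph{pattern} of an admissible point is the list of signs (positive, zero or negative) of the numbers
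\[
G_p(v)=\frac{v_{p,1}}{v_{0,1}}+\ldots+\frac{v_{p,H}}{v_{0,H}},\qquad p\in[C].
\]
Consider $m$ sequences of points $(u^1_i),\ldots,(u^m_i)$, each indexed by a linearly ordered set. An \emph{ordered sum} is any point of the form $u^1_{i_1}+\ldots+u^m_{i_m}$. A \emph{non-ordered sum} is any point of the form
\[
(u^t_a-u^t_b+u^t_c)+\sum_{s\ne t}u^s_{i_s},\qquad t\in[m],\quad a<b<c.
\]
We call the sequences \emph{separating} if all sums of both kinds are admissible, and no ordered sum has the same pattern as a non-ordered sum. This property is preserved when each sequence is replaced by a subsequence.

\begin{lemma}
\label{lem_form}
Suppose that a 1-layer $H$-head transformer computes $\ORD^m$ or $\SORT^{m+1}$. Then for some $C$ and for every $N\ge1$, there are $m$ separating sequences of real points indexed by $\{0,\ldots,N\}$.
\end{lemma}

\begin{proof}
The output of the transformer is determined by the signs of finitely many fixed affine functions $F_1,\ldots,F_C$ of $z=h_n+\alpha_n$. Indeed, the signs of the $d$ coordinates of $W_1z+b_1$ tell us which ReLUs are active. For each of the $2^d$ possible sets of active ReLUs, $W\beta_n$ is given by an affine function of $z$, and we add the pairwise differences of its coordinates to the list.

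Let $n=mN+1$. We encode strings $y^1,\ldots,y^m\in\{0,1\}^N$ by an input $x$ of length $n$:
\begin{itemize}
\item for $\ORD^m$, we set $x_{(j-1)m+s}=y^s_j$ and $x_n=1$;
\item for $\SORT^{m+1}$, we set $x_{(s-1)N+j}=s-1+y^s_j$ and $x_n=m$.
\end{itemize}
In both cases, the correct output is 1 if and only if all of $y^1,\ldots,y^m$ are ordered.

On these inputs $\alpha_n$ is constant, so $F_p(h_n+\alpha_n)=\sum_{k}F_{p,k}(h_n^{(k)})$ for some affine functions $F_{p,k}$. Associate with the input the admissible point $v$ with entries
\[
v_{0,k}=\sum_{i=1}^n\exp\{L^{(k)}_{in}\},\qquad
v_{p,k}=\sum_{i=1}^n\exp\{L^{(k)}_{in}\}\,F_{p,k}(V^{(k)}\alpha_i).
\]
Affine functions commute with weighted averages, so $F_p(h_n+\alpha_n)=G_p(v)$. Hence the pattern of $v$ determines the output. Every summand above depends on at most one bit $y^s_j$, and every function of one bit is affine. Therefore
\[
v=U^1(y^1)+\ldots+U^m(y^m)
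\]
for some affine maps $U^1,\ldots,U^m$ from $\mathbb R^N$ to the space of points.

For $0\le i\le N$, let $e_i=0^i1^{N-i}$ and $u^s_i=U^s(e_i)$. Ordered sums are then points of inputs with output 1. For $a<b<c$, the vector
\[
e_a-e_b+e_c=0^a\,1^{b-a}\,0^{c-b}\,1^{N-c}
\]
is binary and not ordered, and $U^t$ maps it to $u^t_a-u^t_b+u^t_c$. So non-ordered sums are points of inputs with output 0, and the sequences are separating.
\end{proof}

The core of the lower bound is the following statement, which we prove in Subsection~\ref{subsec_geom}.

\begin{lemma}
\label{lem_geom}
Let $m\ge 2H-1$. For every $C$ there is $N$ such that no $m$ sequences of real points indexed by $\{0,\ldots,N\}$ are separating.
\end{lemma}

By the two lemmas, an $H$-head transformer for $\ORD^m$ or $\SORT^{m+1}$ must have $m\le 2H-2$, that is, $H\ge\lceil m/2\rceil+1$.
\end{proof}

\subsection{Constructions with $\lceil m/2\rceil+1$ Heads}
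\label{subsec_upper}

Let $r=\lceil m/2\rceil=\lfloor q/2\rfloor$, where again $q=m+1$. We use heads $1,\ldots,r$ and one \emph{reference head}. Constants in the $O$-notation depend only on $m$.

\paragraph{The common scheme.}
The embedding stores finitely many \emph{features} in separate coordinates. Each feature is a function of $x_i$ alone or of $(i,n)$ alone, so the embedding is additive. A head can average any fixed linear combinations of features. Its logit can be any linear combination of features with coefficients $c(n)$ depending on $n$: we store $c(i)$ in an extra coordinate of position $i$, and the query reads $c(n)$ from $\alpha_n$. In the same way, the residual connection passes any finitely many functions of $n$ to the MLP. These extra coordinates are length-independent.

The matrix $W_O$ copies the computed averages to coordinates where the embedding is zero. From them and from functions of $n$, the MLP forms fixed linear combinations $Z_1,\ldots,Z_r$. Given a threshold $\tau=\tau(n)>0$, it computes
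\[
\ReLU(\tau)-\sum_{k=1}^r\bigl(\ReLU(Z_k)+\ReLU(-Z_k)\bigr)=\tau-\sum_{k=1}^r|Z_k|.
\]
The matrix $W$ assigns this number to the token 1, its negative to the token 0, and zero to all other tokens.

The logits will involve a parameter $\kappa=\kappa(n)\in(0,1]$, and we will ensure that
\begin{equation}
\label{eq_goal}
Z_k=\mu\cdot\bigl(\Delta_k+O(\kappa)\bigr),\qquad k\in[r],
\end{equation}
where $\mu$ is $\kappa$ or $\kappa^2$. The numbers $\Delta_k$ will not depend on $\kappa$. They will all vanish when the answer is 1, and some $|\Delta_k|$ will be at least $\eta=\eta(n)\in(0,1]$ when the answer is 0. This is sufficient. Indeed, take $\kappa=\varepsilon\eta$, with a constant $\varepsilon>0$ so small that the term $O(\kappa)$ in \eqref{eq_goal} is at most $\eta/(4r)$ in absolute value. Then $\sum_k|Z_k|$ is at most $\mu\eta/4$ in the first case and at least $3\mu\eta/4$ in the second, so $\tau=\mu\eta/2$ works.

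\paragraph{Two formulas.}
Let $(w_i)$ be positive weights with sum 1 on a finite set of positions. We write $\Ex$, $\Var$ and $\Cov$ for the mean, the variance and the covariance with respect to these weights. For vectors $a,b$ with entries of size $O(1)$, Taylor's formula gives
\begin{equation}
\label{eq_tilt}
\frac{\sum_i w_i\exp\{\kappa a_i\}\,b_i}{\sum_i w_i\exp\{\kappa a_i\}}=\Ex b+\kappa\Cov(a,b)+O(\kappa^2).
\end{equation}
The error term is uniform in the weights, because the second derivative of the left-hand side in $\kappa$ is a mixed third central moment, bounded by $8\max_i|a_i|^2\max_i|b_i|$.

Next, for a binary vector $y$, define
\[
g_i=\sum_{j<i}w_j-\sum_{j>i}w_j\in[-1,1],\qquad \delta(y)=2\sum_{i<j}w_iw_j\,y_i(1-y_j).
\]
Clearly, $\delta(y)=0$ if and only if $y$ is ordered. Since $\Ex g=0$, we have $\Cov(y,g)=\sum_{i<j}w_iw_j(y_j-y_i)$. Also $\Var(y)=\sum_{i<j}w_iw_j|y_j-y_i|$. Hence
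\begin{equation}
\label{eq_delta}
\delta(y)=\Var(y)-\Cov(y,g),\qquad 0\le\delta(y)\le2\Var(y)\le 1/2.
\end{equation}

\paragraph{Sorted words.}
Take $w_i=1/n$ on $[n]$, so that $g_i=(2i-n-1)/n$. For $s\in[q]$, let $y^s_i=\mathbf 1[x_i\ge s]$ and $\delta_s=\delta(y^s)$. The vector $y^q$ is zero and $q-1\le 2r\le q$, so $x$ is sorted if and only if $\delta_1=\ldots=\delta_{2r}=0$. Our features are $y^1_i,\ldots,y^q_i$ and $g_i$. Put $z^s=y^s-g/2$. By \eqref{eq_delta},
\[
\Var(z^s)=\delta_s+\Var(g)/4.
\]
Let $\theta=2^{1/4}$. Head $k$ has logits $\kappa(z^{2k-1}_i+\theta z^{2k}_i)$ and averages $z^{2k-1}_i-\theta z^{2k}_i$. The reference head averages the same $r$ quantities with zero logits. By \eqref{eq_tilt}, the two averages differ by
\[
\kappa\Cov\bigl(z^{2k-1}+\theta z^{2k},\,z^{2k-1}-\theta z^{2k}\bigr)+O(\kappa^2)
=\kappa\bigl(\Var(z^{2k-1})-\sqrt2\Var(z^{2k})\bigr)+O(\kappa^2).
\]
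We obtain $Z_k$ by subtracting $\kappa(1-\sqrt2)\Var(g)/4$, which is a function of $n$. This gives \eqref{eq_goal} with $\mu=\kappa$ and $\Delta_k=\delta_{2k-1}-\sqrt2\,\delta_{2k}$.

The numbers $a=n^2\delta_{2k-1}$ and $b=n^2\delta_{2k}$ are integers in $[0,n^2/2]$. Unless both are zero,
\[
|a-\sqrt2\,b|=\frac{|a^2-2b^2|}{a+\sqrt2\,b}\ge\frac1{2n^2}.
\]
So we can take $\eta=1/(2n^4)$, and the construction for $\SORT^q$ is complete.

\paragraph{$m$-ordered strings.}
Now the features must not depend on $n$. For $m=1$, keep the uniform weights and use the features $x_i$, $i$ and $1$. Both heads average $x_i$, the first with logits $\kappa(x_i-g_i)$ and the reference head with zero logits. By \eqref{eq_tilt} and \eqref{eq_delta}, their difference is $Z_1=\kappa(\delta(x)+O(\kappa))$, and $\eta=1/n^2$ works.

Let $m\ge2$, and assume for now that $n\ge m$. For $s\in[m]$, let $P_s=\{i\in[n]: i\equiv s\pmod m\}$ and $n_s=|P_s|$. Set $D_s=n$ for odd $s$ and $D_s=n+1$ for even $s$. On $P_s$ we use the weights
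\[
w_s=\frac{D_s-n_s+1}{D_s},\qquad w_i=\frac1{D_s}\quad\text{for } i\in P_s\setminus\{s\},
\]
which are positive and sum to 1. We define $g_i$, $\xi_s=\Ex x$ and $\delta_s=\delta(x)$ inside each $P_s$ separately, and put $S=\xi_1+\ldots+\xi_m$. The input is $m$-ordered if and only if $\delta_1=\ldots=\delta_m=0$.

Cover $[m]$ by $r$ pairs of consecutive numbers $(1,2),(3,4),\ldots,(m-1,m)$, where the last two pairs overlap if $m$ is odd. Let $(s,t)$ be the $k$-th pair, and put $\Delta_k=\delta_s-\delta_t$. The numbers $D_s^2\delta_s$ and $D_t^2\delta_t$ are integers, and $D_s,D_t$ are coprime. So if $\Delta_k=0$, then $\delta_s=\delta_t$ is an integer, which is zero by \eqref{eq_delta}. If $\Delta_k\ne0$, then $|\Delta_k|\ge\eta$ for $\eta=1/(n^2(n+1)^2)$. It remains to achieve \eqref{eq_goal}.

Head $k$ averages $(\mathbf 1[i\in P_s]-\mathbf 1[i\in P_t])/2$, with logits given by
\[
\exp\{L^{(k)}_{in}\}=\bigl(1+\mathbf 1[i\in P_s\cup P_t]\bigr)\,w_i\,\bigl(1+(m+2)\kappa x_i\bigr).
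\]
The numerator of this average is $(m+2)\kappa(\xi_s-\xi_t)$, and its denominator is $(m+2)(1+\kappa(S+\xi_s+\xi_t))$. So the average equals
\begin{equation}
\label{eq_Y}
Y_k=\kappa(\xi_s-\xi_t)-\kappa^2\bigl((\xi_s-\xi_t)S+\xi_s^2-\xi_t^2\bigr)+O(\kappa^3).
\end{equation}

The reference head has logits given, for $i\in P_j$, by
\[
\exp\{L^{(r+1)}_{in}\}=\tilde w_i\Bigl(1+\frac{m\kappa}{1+\kappa}\,x_i\Bigr),
\qquad
\tilde w_i=\frac{w_i\exp\{\kappa g_i\}}{\sum_{l\in P_j}w_l\exp\{\kappa g_l\}}.
\]
Let $\tilde\xi_j=\sum_{i\in P_j}\tilde w_ix_i$. The variance of $x$ on $P_j$ is $\xi_j-\xi_j^2$, so \eqref{eq_tilt} and \eqref{eq_delta} give
\[
\tilde\xi_j=\xi_j+\kappa(\xi_j-\xi_j^2-\delta_j)+O(\kappa^2).
\]
For the $k$-th pair, the reference head averages $\mathbf 1[i\in P_s]-\mathbf 1[i\in P_t]$ and obtains
\begin{equation}
\label{eq_Ytilde}
\begin{aligned}
\tilde Y_k&=\frac{\kappa(\tilde\xi_s-\tilde\xi_t)}{1+\kappa(1+\tilde\xi_1+\ldots+\tilde\xi_m)}
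=\kappa(\tilde\xi_s-\tilde\xi_t)-\kappa^2(\xi_s-\xi_t)(1+S)+O(\kappa^3)\\
&=\kappa(\xi_s-\xi_t)-\kappa^2\bigl((\xi_s-\xi_t)S+\xi_s^2-\xi_t^2+\delta_s-\delta_t\bigr)+O(\kappa^3).
\end{aligned}
\end{equation}
By \eqref{eq_Y} and \eqref{eq_Ytilde}, the difference $Z_k=Y_k-\tilde Y_k$ satisfies \eqref{eq_goal} with $\mu=\kappa^2$.

Let us check that length-independent features suffice. We have $\ln(1+\lambda x_i)=x_i\ln(1+\lambda)$ for $\lambda>0$, and $g_i=1-w_i-2(n_j-\lceil i/m\rceil)/D_j$ for $i\in P_j$. Hence all logits are linear combinations of
\[
x_i,\qquad \mathbf 1[i=j],\qquad \mathbf 1[i\equiv j \bmod m],\qquad \lceil i/m\rceil\cdot\mathbf 1[i\equiv j \bmod m]\qquad(j\in[m]),
\]
with coefficients that depend only on $n$ and have size $O(\log n)$. The averaged quantities are fixed combinations of the same features. So the positional encoding is length-independent, and its entries have size $O(i)$.

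Finally, for $n<m$ every input is $m$-ordered. For these lengths we set all logit coefficients to zero and take $\tau=2r$. Since $|Z_k|\le 3/2$, the output is 1.

\subsection{Proof of Lemma~\ref{lem_geom}}
\label{subsec_geom}

Fix $C$, $H$ and $m\ge 2H-1$, and suppose that separating sequences exist for every $N$. We will pass to infinite separating sequences over a real closed field, and find there an ordered and a non-ordered sum with equal patterns.

All formulas below are first-order formulas in the language of ordered fields. Let $R$ be a real closed field and $A\subseteq R$. Sequences $I_1,\ldots,I_\ell$ of points over $R$ are \emph{mutually indiscernible over $A$} if the following holds for every formula with parameters from $A$. When we substitute into it a tuple of points from each sequence, with increasing indices inside each tuple, its truth value does not depend on the choice of the tuples. For $\ell=1$ we simply say \emph{indiscernible}, and we omit $A$ when it is empty. Equivalently, each sequence is indiscernible over $A$ together with the other sequences. Here and below, using a point as a parameter means using all its entries.

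\begin{claim}
\label{claim_limit}
Over some real closed field $R$, there are sequences $(u^1_i)_{i\in\mathbb Q},\ldots,(u^m_i)_{i\in\mathbb Q}$ that are separating and mutually indiscernible.
\end{claim}

\begin{proof}
Introduce constant symbols for the entries of all $u^s_i$. Both properties are expressed by sets of sentences; for separation, we take one sentence for each sum and one for each pair of an ordered and a non-ordered sum. By the compactness theorem, it is enough to satisfy any finite subset of these sentences in $\mathbb R$. Such a subset mentions at most $M$ indices, for some $M$, and requires indiscernibility for finitely many formulas.

We use the product Ramsey theorem~\cite[Section 5.1]{grs}: given $\ell_1,\ldots,\ell_m$ and $M$, if finite sets $J_1,\ldots,J_m$ are large enough, then every 2-coloring of $\binom{J_1}{\ell_1}\times\ldots\times\binom{J_m}{\ell_m}$ is constant on $\binom{J'_1}{\ell_1}\times\ldots\times\binom{J'_m}{\ell_m}$ for some $M$-element subsets $J'_s\subseteq J_s$. Start with sufficiently long real separating sequences and apply this theorem once for each formula, coloring by the truth value. We get subsequences of length $M$ on which each of the formulas is constant. They are still separating, so they satisfy the chosen sentences.
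\end{proof}

Passing to an elementary extension, we may assume that $R$ is $\aleph_1$-saturated and strongly $\aleph_1$-homogeneous (see~\cite[Section 6.1]{tz}). In particular, if two finite tuples satisfy the same formulas over a countable set $A$, then some automorphism of $R$ fixes $A$ pointwise and maps the first tuple to the second. Automorphisms preserve the order of $R$, and we apply them to points entry by entry.

We need two known results about such a field $R$. The first is Lemma 4.1 of Kaplan, Onshuus and Usvyatsov. It applies to every element of $R$ because real closed fields, being o-minimal, are dp-minimal~\cite{dgl}.

\begin{theorem}[\cite{kou}]
\label{thm_dp}
Let $A\subseteq R$ be countable and let $\rho\in R$. If $\ell\ge2$ countably infinite sequences are mutually indiscernible over $A$, then some $\ell-1$ of them are mutually indiscernible over $A\cup\{\rho\}$.
\end{theorem}

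The second is Simon's theorem that o-minimal theories are distal, stated through his external characterization of distality (Lemma 2.7 of his paper). Juxtaposition denotes concatenation of sequences.

\begin{theorem}[\cite{simon}]
\label{thm_distal}
Let $A\subseteq R$ be countable, let $y$ be a point, and let $I^-,I^+$ be sequences of points indexed by countable dense orders without endpoints. If $I^-I^+$ is indiscernible over $A$ and $I^-\,y\,I^+$ is indiscernible, then $I^-\,y\,I^+$ is indiscernible over $A$.
\end{theorem}

From each sequence of Claim~\ref{claim_limit}, we take a left, a middle and a right part:
\[
I_s^-=(u^s_i)_{i<-2},\qquad I_s=(u^s_i)_{-2<i<2},\qquad I_s^+=(u^s_i)_{i>2}.
\]
Let $A$ be the set of entries of all left and right parts. Then $I_1,\ldots,I_m$ are mutually indiscernible over $A$. We fix one ordered sum and the ratios of its denominators:
\[
v=u^1_0+\ldots+u^m_0,\qquad \rho_k=\frac{v_{0,k}}{v_{0,H}}>0,\quad k\in[H].
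\]
Note that $\rho_H=1$. The next claim says that one of the summands of $v$ can be moved without changing these ratios, at the expense of either of two disjoint groups of other summands.

\begin{claim}
\label{claim_auto}
There are $t\in[m]$, disjoint sets $B_1,B_2\subseteq[m]\setminus\{t\}$, and automorphisms $\sigma_1,\sigma_2$ of $R$ such that for $j=1,2$:
\begin{itemize}
\item $\sigma_j(u^t_{-1})=u^t_0$ and $\sigma_j(u^t_0)=u^t_1$;
\item $\sigma_j$ fixes pointwise the set $A_j=A\cup\{\rho_1,\ldots,\rho_{H-1}\}\cup\{u^s_0: s\notin B_j\cup\{t\}\}$.
\end{itemize}
\end{claim}

\begin{proof}
Apply Theorem~\ref{thm_dp} to $\rho_1,\ldots,\rho_{H-1}$ in turn, each time discarding one sequence and adding one parameter. We get a set $B_1$ of size $H-1$ such that
\begin{equation}
\label{eq_B1}
(I_s)_{s\notin B_1}\text{ are mutually indiscernible over }A\cup\{\rho_1,\ldots,\rho_{H-1}\}.
\end{equation}
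Since $I_1,\ldots,I_m$ are mutually indiscernible over $A$, the sequences $(I_s)_{s\notin B_1}$ are also mutually indiscernible over $A'=A\cup\{u^s_0:s\in B_1\}$. Repeat the procedure for them, this time starting from $A'$. We get a set $B_2\subseteq[m]\setminus B_1$ of size $H-1$ such that
\begin{equation}
\label{eq_B2}
(I_s)_{s\notin B_1\cup B_2}\text{ are mutually indiscernible over }A'\cup\{\rho_1,\ldots,\rho_{H-1}\}.
\end{equation}
As $m\ge 2H-1$, there is $t\notin B_1\cup B_2$. The sequence $I_t$ is indiscernible over $A_1$ by \eqref{eq_B1}, and over $A_2$ by \eqref{eq_B2}. So for each $j$, the pairs $(u^t_{-1},u^t_0)$ and $(u^t_0,u^t_1)$ satisfy the same formulas over $A_j$, and homogeneity of $R$ gives $\sigma_j$.
\end{proof}

For $e\in\{-1,1\}$, define
\[
v^{(e)}=\sigma_1^{e}(v)-v+\sigma_2^{-e}(v).
\]
Let us compute this point summand by summand. The summand $u^t_0$ contributes $u^t_e-u^t_0+u^t_{-e}$. For $s\ne t$, at least one of $\sigma_1,\sigma_2$ fixes $u^s_0$, because $B_1$ and $B_2$ are disjoint. Therefore
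\begin{equation}
\label{eq_ve}
v^{(e)}=(u^t_{-1}-u^t_0+u^t_1)+\sum_{s\ne t}y_s,\qquad
y_s=\begin{cases}\sigma_1^{e}(u^s_0)& s\in B_1,\\ \sigma_2^{-e}(u^s_0)& s\in B_2,\\ u^s_0&\text{otherwise}.\end{cases}
\end{equation}
The points $y_s$ need not belong to our sequences. Nevertheless, $v^{(e)}$ behaves like the non-ordered sum
\[
v^*=(u^t_{-1}-u^t_0+u^t_1)+\sum_{s\ne t}u^s_3.
\]

\begin{claim}
\label{claim_virtual}
For both $e\in\{-1,1\}$, the point $v^{(e)}$ is admissible and has the same pattern as $v^*$.
\end{claim}

\begin{proof}
Fix $e$. The sequence $I_t$ and the sequences $I_s^-I_s^+$ for $s\ne t$ are mutually indiscernible. We insert $y_s$ between $I_s^-$ and $I_s^+$, for one $s\ne t$ at a time, and check that this remains true.

The sequence $I_s^-\,y_s\,I_s^+$ is indiscernible, since it is the image of $I_s^-\,u^s_0\,I_s^+$ under $\sigma_1^e$, $\sigma_2^{-e}$ or the identity, all of which fix $A$. The sequence $I_s^-I_s^+$ is indiscernible over the other $m-1$ current sequences. By Theorem~\ref{thm_distal}, so is $I_s^-\,y_s\,I_s^+$. Hence, in any formula evaluated on tuples from the $m$ sequences, we can replace the tuple from $I_s^-\,y_s\,I_s^+$ by a tuple from $I_s^+$ without changing the truth value. Mutual indiscernibility after the insertion thus follows from mutual indiscernibility before it.

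Once all insertions are made, we see that the tuples
\[
\bigl(u^t_{-1},u^t_0,u^t_1,(y_s)_{s\ne t}\bigr)\qquad\text{and}\qquad\bigl(u^t_{-1},u^t_0,u^t_1,(u^s_3)_{s\ne t}\bigr)
\]
satisfy the same formulas. The admissibility and the pattern of the sum in \eqref{eq_ve} are expressed by such formulas.
\end{proof}

We finish by showing that $v^*$ has the same pattern as $v$. Fix $p\in[C]$. Consider the following $R$-linear subspace of points and the following linear form:
\[
\Lambda=\{z: z_{0,k}=\rho_k\,z_{0,H}\text{ for all }k\in[H]\},\qquad
\varphi(z)=\frac{z_{p,1}}{\rho_1}+\ldots+\frac{z_{p,H}}{\rho_H}.
\]
For an admissible $z\in\Lambda$ we have $\varphi(z)=z_{0,H}\,G_p(z)$, so $\varphi(z)$ and $G_p(z)$ have the same sign. Each $\sigma_j$ fixes $\rho_1,\ldots,\rho_H$. Hence it maps $\Lambda$ onto itself and satisfies $\varphi(\sigma_j(z))=\sigma_j(\varphi(z))$. Since $v\in\Lambda$, it follows that $v^{(e)}\in\Lambda$, and that for $\gamma=\varphi(v)$ we have
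\begin{equation}
\label{eq_final}
\varphi(v^{(e)})=\bigl(\sigma_1^{e}(\gamma)-\gamma\bigr)+\sigma_2^{-e}(\gamma).
\end{equation}

The second term in \eqref{eq_final} has the sign of $\gamma$ for both values of $e$. If $\sigma_1(\gamma)=\gamma$, the first term is zero. Otherwise $\gamma\ne0$, and the first term is positive for one value of $e$ and negative for the other, because
\[
\sigma_1^{-1}(\gamma)-\gamma=-\sigma_1^{-1}\bigl(\sigma_1(\gamma)-\gamma\bigr).
\]
In either case, we can choose $e$ so that $\varphi(v^{(e)})$ has the sign of $\gamma$. For this $e$, the numbers $G_p(v^{(e)})$ and $G_p(v)$ have the same sign, and by Claim~\ref{claim_virtual} it is also the sign of $G_p(v^*)$.

The choice of $e$ may depend on $p$, but $v$ and $v^*$ do not. So the ordered sum $v$ and the non-ordered sum $v^*$ have the same pattern. This contradicts the fact that the sequences are separating, and proves Lemma~\ref{lem_geom}.

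\begin{remark}
The proof of Lemma~\ref{lem_form} treats each input length separately, and it needs only that the output is determined by the signs of a bounded number of affine functions of the head values. So the lower bounds also hold for ReLU networks of any fixed depth and size, and for weights that are chosen anew for each $n$, as long as the dimension is bounded. Since we use compactness, we obtain no explicit rate at which the dimension must grow when there are too few heads.
\end{remark}

\end{document}
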